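# Strong Structural Controllability of Switched Linear Systems: Nearly Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph criterion of Liu, Lin and Chen decides whether a linear system with freely chosen switching is controllable for almost all parameter values. This paper determines the cost of replacing "almost all" by "all nonzero", for systems with $n$ states, two subsystems and at most $n$ inputs. First, structures are constructed that lose controllability at some nonzero values, but only when two parameters differ in magnitude by a factor of $\exp\exp(n^{2-o(1)})$. The exponent 2 is optimal. Without switching, the values $\pm1,\pm2$ always suffice. Second, the decision problem is shown to be complete for the universal theory of the reals. It is solvable in time $2^{O(n^2)}$ and, under the Exponential Time Hypothesis, requires time $2^{n^{2-o(1)}}$. These lower bounds hold with a single input, and also with a single switched edge. With both restrictions at once, completeness persists and the first bound holds with exponent $2/3$. Finally, examples and remaining questions are discussed.

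## 1. Introduction

A controller that can switch among several linear subsystems may reach states that no single subsystem can reach. For known matrices, the reachable states were described by Sun et al. (2002). Often, however, only the positions of the nonzero entries are known.

For this situation Liu et al. (2013) extended the structural controllability theorem of Lin (1974). A switched system is controllable for almost all parameter values exactly when its colored union graph has no nonaccessible vertex and no $S$-dilation, and this can be tested by bipartite matching. A complete proof of sufficiency was later given by Zhang et al. (2023). The criterion has been applied to input selection (Pequito and Pappas, 2017) and to ensembles (Yin et al., 2025).

These results allow an exceptional set of parameter values, and the parameters of a physical system may lie in it. For one subsystem there is a well-known remedy. Mayeda and Yamada (1979) characterized *strong* structural controllability, which means controllability for all nonzero values, by conditions on vertex subsets. The property has a graph coloring description (Jia et al., 2021) and can be tested in linear time (Weber et al., 2014). A related notion has been studied for networks whose order of switching is prescribed (Srighakollapu et al., 2022). For freely chosen switching, we know of no exact criterion and no lower bound.

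This paper shows that the analogy with one subsystem breaks down at this point, and measures by how much. There are two main results, both for two subsystems and at most $n$ inputs. The first concerns the ratio of parameter magnitudes that is needed to make a structure uncontrollable. Its largest finite value is $\exp\exp(n^{2-o(1)})$, compared with at most 2 for one subsystem. The second is that strong structural controllability is $\forall\mathbb R$-complete and, under the Exponential Time Hypothesis (ETH), has time complexity $2^{n^{2-o(1)}}$. Under ETH, therefore, even a criterion that runs a polynomial-time test on each of the $2^n$ sets of states, as the definition of $S$-dilation does, cannot be exact.

Several ingredients are classical. Encoding arithmetic by linear dependencies goes back to von Staudt and underlies the universality theorem of Mnëv (1988); see also Shor (1991). Goodman et al. (1990) used repeated squaring to force doubly exponential coordinates, and Bhangale and Kopparty (2015) proved hardness of minimum rank problems for matrix patterns. The planar encodings spend a new point on each arithmetic operation, which here would give only an exponent linear in $n$. We fit $n^{2-o(1)}$ operations into $n$ states by using the graphs of Ruzsa and Szemerédi (1978) and the networks of Beneš (1965). The fact that such graphs extract $n^{2-o(1)}$ independent products from one matrix product is known from the study of tensor subrank (see Kopparty et al., 2020).

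Section 2 collects the graph tools and formulates the problem. Section 3 contains the constructions, the bounds and some examples. Section 4 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Graph Theory Preliminaries

Write $[d]=\{1,\dots,d\}$. A set $G\subseteq[d]^2$ of matrix positions is regarded as a bipartite graph between rows and columns.

**Definition 1** (*Induced matching*). A subset $F\subseteq G$ is an induced matching if $(a,b),(a',b')\in F$ and $(a,b')\in G$ together imply $(a,b)=(a',b')$.

The next lemma is due to Behrend (1946) and Ruzsa and Szemerédi (1978). We include the proof because we need the construction to be efficient.

**Lemma 1.** *Given $\nu\ge2$, one can compute in time polynomial in $\nu$ a power of two $d\le\sqrt\nu\,e^{O(\sqrt{\log\nu})}$, a set $G\subseteq[d]^2$ with $|G|\ge\nu$, and a partition of $G$ into at most $d$ induced matchings.*

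**Proof.** Let $h=\lceil\sqrt{\log\nu}\rceil+1$, and let $b$ be the least positive integer with $b^{2h-2}\ge h\nu$. The squared norm takes at most $hb^2$ values on $Z=\{0,\dots,b-1\}^h$. So some sphere centered at the origin contains a set $S\subseteq Z$ with $|S|\ge b^{h-2}/h$. Index rows and columns by $\{0,\dots,3b-1\}^h$, and put
$$F_z=\{(z+s,z+2s):s\in S\},\qquad G=\bigcup_{z\in Z}F_z .$$
A position determines $z$ and $s$, so the union is disjoint and $|G|\ge\nu$. If $s,s'\in S$ and $(z+s,z+2s')\in G$, then $2s'-s\in S$. A sphere does not contain the midpoint of two distinct points of it, so $s=s'$. Thus each $F_z$ is induced. Take for $d$ the least power of two with $d\ge(3b)^h$. The bound on $d$ follows from $(3b)^h\le6^h(h\nu)^{1/2+1/(2h-2)}$. ∎

Every subset of $G$ inherits such a partition. We also need the following routing result.

**Lemma 2** (Beneš, 1965). *Every permutation of $\{0,1\}^h$ is a composition of $2h-1$ permutations, each of which alters at most one fixed coordinate. These coordinates are $1,2,\dots,h,\dots,2,1$ in turn. The factors can be computed in time polynomial in $2^h$.*

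### 2.2. Switched Linear System, Controllability and Strong Structural Controllability

Consider the system
$$\Sigma:\quad\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^r,\quad\sigma(t)\in[m].$$
It is controllable if every state can be steered to every other by a suitable choice of $\sigma$ and $u$.

**Lemma 3** (Sun et al., 2002). *Let $\mathcal R$ be the smallest subspace that contains every $\operatorname{Im}B_i$ and is invariant under every $A_i$. The system is controllable if and only if $\mathcal R=\mathbb R^n$.*

In particular, controllability is unchanged when all matrices are multiplied by a common nonzero scalar.

From now on the matrices are *structured*: each entry is a fixed zero or a free parameter, and no parameter occurs twice. The *colored union graph* has the states and inputs as vertices. A free entry $(a,b)$ of $A_i$ or $B_i$ gives an edge of color $i$ from state or input $b$ to state $a$, and the value of the entry is the *weight* of that edge. Forgetting the colors gives the *union graph*. We identify each state vertex with its standard basis vector.

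**Definition 2.** A *strict realization* assigns a nonzero real value to every free parameter. Its *spread* is the ratio of the largest to the smallest absolute value assigned.

**Definition 3.** $\Sigma$ is *structurally controllable* if some realization is controllable, and *strongly structurally controllable* if every strict realization is. The *critical spread* $\rho(\Sigma)$ is the infimum of the spreads of its uncontrollable strict realizations.

Thus $\rho(\Sigma)=\infty$ exactly when $\Sigma$ is strongly structurally controllable. We ask how large a finite $\rho(\Sigma)$ can be, and how hard it is to decide whether $\rho(\Sigma)=\infty$. The lower bounds will be proved in three narrow classes.

**Definition 4.** A structured system with $m=2$ is of

- *class I* if $r=1$;
- *class II* if $r\le n$, $B_2=0$ and $A_2$ has exactly one free entry;
- *class III* if it is of both class I and class II.

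**Remark 1.** In classes II and III, replacing the second subsystem by $(A_1+A_2,B_1)$ does not change $\mathcal R$. These classes therefore also describe a fixed network in which one link is opened and closed while all other weights keep their values.

## 3. Strong Structural Controllability of Switched Linear Systems

### 3.1. A Bound Based on the Union Graph

We begin with the cases in which the usual eigenvector argument applies. For $m=1$, this is the argument behind the known criteria (compare Jia et al., 2021).

**Theorem 4.** *Suppose that $m=1$, or that the union graph has no directed cycles other than self-loops. If $\Sigma$ has an uncontrollable strict realization, then it has one with all weights in $\{\pm1,\pm2\}$.*

**Proof.** Take an uncontrollable strict realization. We first find a complex row vector $q\ne0$ and scalars $s_i$ with $qA_i=s_iq$ and $qB_i=0$ for all $i$. The annihilator of $\mathcal R$ is nonzero and invariant under right multiplication by each $A_i$. For $m=1$, take an eigenvector in it. In the other case the $A_i$ are simultaneously triangular, so they preserve a complete flag of subspaces of row vectors. The first member of this flag that meets the annihilator nontrivially meets it in an invariant line, which gives $q$.

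Let $S$ be the support of $q$. Put $\epsilon_i=1$ if $s_i\ne0$, and $\epsilon_i=0$ otherwise. We choose new weights such that $\mathbf 1_SA_i=\epsilon_i\mathbf 1_S$ and $\mathbf 1_SB_i=0$. This prescribes, for each column, the sum $t\in\{0,1\}$ of its entries in the rows of $S$.

If the column has no free entry in these rows, the equations for $q$ give $t=0$. If it has exactly one, they give $t=1$. If it has more, use
$$0=1-1=1+1-2,\qquad 1=2-1=1+1-1,$$
and append pairs $1-1$ as needed. Set all remaining weights to 1. Then $\mathbf 1_S$ annihilates the new $\mathcal R$. ∎

### 3.2. Constructions Based on the Colored Union Graph

We now show that a switched system can test whether a product of two matrices vanishes. Below, $\mathbb F$ denotes an arbitrary subfield of $\mathbb R$.

Let $M$ and $N$ be structured matrices of sizes $k\times p$ and $p\times q$. In this subsection we assume that the upper left entry of $M$ is free, and that $M_{il}$ and $N_{lj}$ are both free for some $i,l,j$. A *zero product* is a pair of strict realizations with $\tilde M\tilde N=0$.

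**Definition 5.** A structurally controllable system $\Sigma$ with $n$ states *simulates* $(M,N)$ if the following hold for every $\mathbb F$.

1. If there is a zero product over $\mathbb F$, then $\Sigma$ has an uncontrollable strict realization over $\mathbb F$.
2. If $\Sigma$ has an uncontrollable strict realization over $\mathbb F$ with spread $K$, then there is a zero product over $\mathbb F$ in which $\tilde M$ has spread at most $K^{n/2}$.

In each of the next three proofs, a strict realization of $\Sigma$ determines a strict realization of $(M,N)$ and is controllable whenever the corresponding product is nonzero. This is the case when all weights equal 1, so structural controllability is automatic.

**Lemma 5.** *Some system of class I with $O(k+p+q)$ states simulates $(M,N)$.*

**Proof.** Put $h=k+p+q$. The states are $c_1,\dots,c_q$, $v_1,\dots,v_p$ and $e_1,\dots,e_h$. The edges of color 1 form the two paths
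$$u\to c_1\to\dots\to c_q,\qquad e_1\to\dots\to e_h .$$
The edges of color 2 are:

- $c_j\to v_l$, with weight $\tilde N_{lj}$, for each free $N_{lj}$;
- $v_l\to e_i$, with weight $\tilde M_{il}$, for each free $M_{il}$;
- $e_l\to v_l$ for each $l\le p$, and $e_h\to e_1$.

We claim that a strict realization is controllable if and only if $\tilde M\tilde N\ne0$. Note that $c_j\in\mathcal R$ and $A_2^2c_j=\sum_i(\tilde M\tilde N)_{ij}e_i$ for all $j$.

*Necessity:* If $\tilde M\tilde N=0$, the vectors $c_j$ and $A_2c_j$ span a proper subspace that contains $\operatorname{Im}B_1$ and is invariant under $A_1$ and $A_2$.

*Sufficiency:* If $\tilde M\tilde N\ne0$, then $\mathcal R$ contains a nonzero combination of the $e_i$. Some power of $A_1$ maps it to a nonzero multiple of $e_h$. Hence $\mathcal R$ contains $e_1$, then all $e_i$, and then all $v_l$. ∎

**Lemma 6.** *Some system of class II with $O(k+p+q)$ states simulates $(M,N)$.*

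**Proof.** Again put $h=k+p+q$. Take states $v_1,\dots,v_p,e_1,\dots,e_h$ and inputs $u_1,\dots,u_{p+q}$. The only edge of color 2 is $e_h\to e_1$. The edges of color 1 are:

- the path $e_1\to\dots\to e_h$, and $u_l\to v_l$ for each $l\le p$;
- $u_l\to e_i$ and $v_l\to e_{i+1}$ for each free $M_{il}$;
- $u_{p+j}\to v_l$ for each free $N_{lj}$.

In a strict realization,
$$B_1=\begin{bmatrix}D&\tilde N\\ \tilde M&0\\0&0\end{bmatrix}$$
with $D$ diagonal and invertible. If $\tilde M(D^{-1}\tilde N)\ne0$, then $\operatorname{Im}B_1$ contains a nonzero combination of the $e_i$. As before, $\mathcal R$ then contains all $e_i$, and the first $p$ columns of $B_1$ supply all $v_l$. So an uncontrollable strict realization gives the zero product $(\tilde M,D^{-1}\tilde N)$.

Conversely, suppose that $\tilde M\tilde N=0$. Take $D=I$, give the edges among the $e_i$ weight 1, and put $A_1v_l=-\sum_i\tilde M_{il}e_{i+1}$. The $p$ vectors $v_l+\sum_i\tilde M_{il}e_i$ span $\operatorname{Im}B_1$, and both $A_1$ and $A_2$ annihilate them. Hence $\dim\mathcal R=p<n$. ∎

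To impose both restrictions at once, we embed the matrix product in a product of polynomials by Kronecker substitution.

**Lemma 7.** *Some system of class III with $kp(q+4)$ states simulates $(M,N)$.*

**Proof.** Number rows and columns from 0, and put $L=kp$ and $H=L(q+2)$. Strict realizations of $M$ and $N$ correspond to polynomials
$$f=\sum_{i,l}\tilde M_{il}s^{\,l+pi},\qquad g=\sum_{l,j}\tilde N_{lj}s^{\,p-1-l+Lj}$$
with prescribed supports $\Lambda$ and $\Gamma$. Here $0\in\Lambda$, $\deg f<L$ and $\deg fg<L(q+1)$.

The term $\tilde M_{il}\tilde N_{l'j}$ of $fg$ has exponent $p-1+(l-l')+p(i+kj)$. This is congruent to $p-1$ modulo $p$ exactly when $l=l'$, and in that case it determines $(i,j)$. Therefore $\tilde M\tilde N=0$ if and only if the support of $fg$ lies in
$$\Delta=\{t:\ 0\le t<L(q+1),\ t\not\equiv p-1 \pmod p\}.$$

Take three paths of color 1:
$$\alpha_0\to\dots\to\alpha_{L-1},\qquad\gamma_0\to\dots\to\gamma_{L-1},\qquad\beta_0\to\dots\to\beta_{H-1}.$$
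The only edge of color 2 is $\beta_{H-1}\to\alpha_0$. The remaining edges have color 1 and are listed below. In any strict realization, a diagonal change of coordinates makes all path weights equal to 1. After this change, we record the weight of an edge into a vertex with index $t$ as a coefficient of $s^t$.

| Edges | Polynomial of weights |
|---|---|
| $u\to\alpha_t$ for $t\in\Lambda$ | $f$ |
| $u\to\gamma_0$ | $c$ |
| $u\to\beta_t$ for $t\in\Delta$ | $w$ |
| $\alpha_{L-1}\to\beta_t$ for $t\in\{0\}\cup(L+\Gamma)$ | $c'+s^Lg$ |
| $\gamma_{L-1}\to\beta_t$ for $t\in\Lambda\cup(L+\Delta)$ | $f'+s^Lw'$ |

Thus $c,c'$ are nonzero constants, $f,f'$ have support $\Lambda$, and $w,w'$ have support $\Delta$. Define a linear map $\phi:\mathbb R^n\to\mathbb R[s]/(s^{L+H})$ by
$$\phi(\alpha_t)=s^t(c'+s^Lg),\qquad\phi(\gamma_t)=s^t(f'+s^Lw'),\qquad\phi(\beta_t)=s^{L+t}.$$
Then $\phi(A_1x)=s\phi(x)$. The images of the $\alpha_t$ and $\gamma_t$ have degree at most $L+H-2$, so the $\beta_{H-1}$-coordinate of $x$ is the coefficient of $s^{L+H-1}$ in $\phi(x)$. Moreover,
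$$\phi(B_1)=(c'f+cf')+s^L(fg+cw'+w).\tag{1}$$
The first bracket has degree less than $L$, and the whole polynomial has degree less than $H$.

If $\phi(B_1)=0$, then $\ker\phi$ is a proper subspace that contains $B_1$, is invariant under $A_1$ and is annihilated by $A_2$. The system is then uncontrollable.

If $\phi(B_1)\ne0$, then some $A_1^tB_1$ has a nonzero $\beta_{H-1}$-coordinate, so $\alpha_0\in\mathcal R$. Since $c'\ne0$, the iterates of $\alpha_0$ under $A_1$ span all $\alpha_t$ and $\beta_t$. Then $B_1$ supplies $\gamma_0$, and hence all $\gamma_t$. The system is then controllable.

By (1), uncontrollability forces the support of $fg$ into $\Delta$, which gives a zero product. Conversely, given a zero product, take $c=c'=1$ and $f'=-f$. Choose $w,w'$ with support $\Delta$ and sum $-fg$, which is possible because every element of $\mathbb F$ is a sum of two nonzero elements. Then (1) vanishes.

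It remains to bound the spread. Scale the original weights so that their absolute values lie in $[1,K]$. Each nonzero coefficient of $f$ is one original weight divided by at most $L-1$ others. So $\tilde M$ has spread at most $K^L\le K^{n/2}$. ∎

In Lemmas 6 and 7, deleting the edge of color 2 leaves an acyclic graph. These systems thus miss the hypothesis of Theorem 4 by a single edge.

### 3.3. Encoding Equations in a Matrix Product

The next step is to express about $d^2$ scalar equations by a product of matrices of order about $d$.

**Definition 6.** An *arithmetic system* of size $\nu$ is a list of $\nu$ equations, each of the form $y_a+y_b=y_c$ or $y_ay_b=y_c$. The indices need not be distinct. A *strict solution* is a solution in which no unknown is zero.

**Definition 7.** A *tableau* is a structured matrix $T$ together with a list of *tests*. A test is a pair $(I,J)$ of a set of rows and a set of columns. A strict realization $\tilde T$ *passes* the test if the submatrix $\tilde T[I,J]$ has a null vector with no zero entry. The *size* of the tableau is its total number of rows, columns and tests.

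When working over $\mathbb F$, we take null vectors over $\mathbb F$.

**Lemma 8.** *For a tableau of size $\ell$, there are structured matrices $M=[T,D,D']$ and $N$, of dimensions $O(\ell)$, such that a strict realization of $T$ passes all tests if and only if it extends to a zero product.*

**Proof.** Let $D,D'$ be diagonal with free diagonal entries, and let $N$ consist of three blocks $V,W,W'$ stacked vertically. Give $N$ one column for each test $(I,J)$. In that column, $V$ is free exactly in the rows indexed by $J$, while $W$ and $W'$ are free exactly in the rows outside $I$.

In the corresponding column of the product, the rows in $I$ vanish exactly when the column of $\tilde V$ gives a null vector of $\tilde T[I,J]$. Every other row contains two nonzero terms that can be chosen independently of all other entries of the product, so it can always be made zero. ∎

Our tableaux have a row 0 and a column 0 without fixed zeros. Call a strict realization *normalized* if this row and column consist of ones. Scaling rows and columns by nonzero factors does not affect any test. So a strict realization passes the same tests as the normalized one with entries
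$$\frac{\tilde T_{ij}\tilde T_{00}}{\tilde T_{i0}\tilde T_{0j}}.\tag{2}$$

In the constructions below, realizations are normalized, tildes are omitted, and every entry is free unless declared otherwise. We build tableaux by adding rows, columns and tests. Such an enlargement *imposes* a condition if a normalized realization of the old matrix extends to one that passes the new tests exactly when it satisfies the condition. An enlargement does not affect earlier tests.

The basic test is $(I\cup\{0\},\{j,j'\})$ with $j\ne j'$. Row 0 forces the null vector to be a multiple of $(1,-1)$, so this single test imposes
$$T_{ij}=T_{ij'}\quad\text{for all }i\in I.\tag{3}$$
With $j'=0$, it sets any chosen free entries of column $j$ equal to 1.

Fix a power of two $d\ge2$. Rows and columns will be added in groups of $d$, called block rows and block columns. Their intersections are called blocks.

**Lemma 9.** *Let $U$ and $V$ be blocks, possibly equal. Let $\pi$ be an injection from a set $S$ of free positions of $U$ to the free positions of $V$. The equations $V_{\pi(z)}=U_z$, $z\in S$, can be imposed by increasing the size by $O(d\log d)$.*

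**Proof.** We first describe two moves, each of cost $O(d)$. In both, $P$ and $Q$ are distinct blocks, $\tau$ is a permutation of $[d]$, and $\Omega\subseteq[d]^2$ is a set for which all the compared entries are free.

*Horizontal move.* Suppose that $P$ and $Q$ lie in one block row. The equations $Q_{a,\tau(b)}=P_{ab}$, $(a,b)\in\Omega$, are imposed by one test (3) for each $b$.

*Vertical move.* Suppose that $P$ and $Q$ lie in one block column. We impose $Q_{\tau(a),b}=P_{ab}$ for $(a,b)\in\Omega$. Add an auxiliary block column. In the block row of $P$, its only free positions are the $(a,a)$. In the block row of $Q$, its only free positions are the $(\tau(a),a)$. Set these entries to 1 by (3).

For each $b$ such that $\Omega_b=\{a:(a,b)\in\Omega\}$ is nonempty, add one test. Its rows are the rows $a$ of $P$ and $\tau(a)$ of $Q$, for $a\in\Omega_b$. Its columns are the common column $b$ of $P$ and $Q$ and the auxiliary columns $a\in\Omega_b$. The null vector equations are
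$$P_{ab}\,\xi+\eta_a=0,\qquad Q_{\tau(a),b}\,\xi+\eta_a=0\qquad(a\in\Omega_b).$$
Since $P_{ab}\ne0$, they have a solution without zero entries exactly when the required equalities hold.

*General case.* Extend $\pi$ to a permutation of $[d]^2$, and identify positions with strings of $\log_2d$ row bits and $\log_2d$ column bits. By Lemma 2, $\pi=\pi_t\circ\dots\circ\pi_1$ with $t=O(\log d)$, where each factor is associated with one bit.

Create blocks $W_0,\dots,W_t$ as follows. Place $W_0$ in the block row of $U$ and in a new block column. If $\pi_j$ is associated with a column bit, place $W_j$ in the block row of $W_{j-1}$ and in a new block column. Otherwise place it in the block column of $W_{j-1}$ and in a new block row. Some factor is associated with a row bit, so $W_t$ is not in the block row of $V$. Add one more block column, and let $W'$ and $W''$ be its blocks in the block rows of $W_t$ and $V$, respectively. All these blocks are new, distinct and without fixed zeros.

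Now impose
$$W_0=U\text{ on }S,\qquad (W_j)_{\pi_j(z)}=(W_{j-1})_z\ \text{ for all }z\text{ and }j,$$
$$W'=W_t,\qquad W''=W',\qquad V=W''\text{ on }\pi(S).$$
The equations for $\pi_j$ take two moves. One has $\tau$ equal to the identity and covers the positions that $\pi_j$ fixes. In the other, $\tau$ flips the bit. Each remaining condition takes one move.

Together these equations imply $V_{\pi(z)}=U_z$ on $S$. Conversely, if that holds, put $W_0=U$ on $S$, fill the rest of $W_0$ with ones, and define the other new blocks by the displayed equations. ∎

**Lemma 10.** *Given an arithmetic system of size $\nu\ge2$, one can construct in polynomial time a tableau of size $\sqrt\nu\,e^{O(\sqrt{\log\nu})}$, with a marked position for each unknown, that has the following property. Over any $\mathbb F$, the tuples of marked entries of the normalized realizations that pass all tests are exactly the strict solutions.*

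**Proof.** Take $d$ and $G$ from Lemma 1. Delete positions from $G$ until they correspond one-to-one to the product equations.

*Products.* Use two block rows and two block columns to form
$$\begin{bmatrix}E&Y\\X&Z\end{bmatrix},$$
where each of the four blocks is free exactly on $G$. Set the free entries of $E$ to 1 by (3). For each nonempty matching $F$ in the partition of $G$, add one test. It consists of the rows met by $F$ in both block rows and the columns met by $F$ in both block columns. Since $F$ is induced, the tested submatrix is, after reordering,
$$\bigoplus_{z\in F}\begin{bmatrix}1&Y_z\\X_z&Z_z\end{bmatrix}.$$
As $Y_z\ne0$, it has a null vector without zero entries exactly when $X_zY_z=Z_z$ for all $z\in F$. So $O(d)$ tests impose all the products.

*Sums.* Take blocks $X',Y',Z'$ in one new block row and three new block columns. Assign a different position to each sum equation, which is possible because $d^2\ge\nu$. Add two single rows. The first has fixed zeros in the block column of $Y'$, and the second has fixed zeros in that of $X'$. Set their other entries in the three block columns to 1 by (3).

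For each $b\in[d]$, add a test on the $b$th columns of $X',Y',Z'$. Its rows are the two single rows and the rows $a$ of the new block row for which $(a,b)$ is assigned. The single rows read $(1,0,1)$ and $(0,1,1)$, so the null vector must be a multiple of $(1,1,-1)$. Hence $O(d)$ tests impose $X'_z+Y'_z=Z'_z$ at every assigned position $z$.

*Consistency.* Each occurrence of an unknown now has its own entry in one of the six blocks $X,Y,Z,X',Y',Z'$. List the occurrences of each unknown and mark the first. The map that sends an occurrence to the next one in its list is injective. For each of the 36 ordered pairs of these blocks, apply Lemma 9 to the corresponding part of this map. This imposes that all occurrences of an unknown are equal.

The imposed conditions are precisely the given equations, and the total size is $O(d\log d)$. ∎

Combining the last two subsections gives the following theorem.

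**Theorem 11.** *There is a constant $c>0$ with the following property. Given an arithmetic system of size $\nu\ge2$, one can construct in polynomial time a structurally controllable system in each of the three classes, with*
$$n\le\nu^{1/2}e^{c\sqrt{\log\nu}}\quad\text{(classes I, II)},\qquad n\le\nu^{3/2}e^{c\sqrt{\log\nu}}\quad\text{(class III)},$$
*such that:*

1. *it has an uncontrollable strict realization over $\mathbb F$ if and only if the equations have a strict solution over $\mathbb F$;*
2. *if it has an uncontrollable strict realization with spread $K$, then some strict solution satisfies $|y_a|\le K^n$ for all $a$.*

**Proof.** Apply Lemma 10, then Lemma 8, and then Lemma 5, 6 or 7. The assumptions of Section 3.2 hold because row 0 of $T$ is free and there is a test with a nonempty set of columns. This gives (1). For (2), the realization of $T$ provided by Definition 5 has spread at most $K^{n/2}$, and each $y_a$ is a quotient of the form (2). ∎

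### 3.4. Bounds on the Critical Spread

The upper bounds rest on two standard facts of real algebraic geometry.

**Lemma 12** (Renegar, 1992; Basu et al., 2006, Chapter 13; Basu and Roy, 2010). *Let $P$ be a polynomial of degree at most 4 in $w$ variables, with integer coefficients of at most $\tau$ bits. Whether $P$ has a real zero can be decided in time $\tau^{O(1)}2^{O(w)}$. If it has one, then it has one of norm at most $2^{\tau2^{O(w)}}$.*

**Lemma 13.** *The uncontrollable strict realizations of $\Sigma$ form a coordinate projection of the real zero set of a polynomial of degree at most 4. This polynomial is computable in polynomial time, has $w=O(mn(n+r))$ variables, and has integer coefficients of $O(\log w)$ bits. At each of its zeros, the reciprocals of the parameters also occur as coordinates.*

**Proof.** Let $\lambda_t$ denote the free parameters. Introduce scalars $\mu_t$ and $n\times n$ matrices $Q,X_1,\dots,X_m$, and consider
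$$\lambda_t\mu_t=1,\qquad\sum_{a,b}Q_{ab}^2=1,\qquad QA_i=X_iQ,\qquad QB_i=0.$$
For any solution, $\ker Q$ is a proper invariant subspace containing every $\operatorname{Im}B_i$. Conversely, given an uncontrollable strict realization, choose $Q$ of unit Frobenius norm with kernel $\mathcal R$. Then $\ker Q\subseteq\ker QA_i$, so the $X_i$ exist. The sum of the squared residuals of these equations is the required polynomial. ∎

We can now state the first main result.

**Theorem 14.** *There is a constant $C$ for which the following hold.*

1. *For all large $n$, each of classes I and II contains a structurally controllable system with at most $n$ states and*
$$\exp\exp\big(n^2e^{-C\sqrt{\log n}}\big)\le\rho(\Sigma)<\infty .$$
*The same holds in class III with $n^{2/3}$ in place of $n^2$.*
2. *Every system with finite critical spread satisfies $\rho(\Sigma)\le\exp\exp\big(Cmn(n+r)\big)$.*

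*In particular, the largest finite critical spread in class I, and also in class II, is $\exp\exp(n^{2-o(1)})$.*

**Proof.** *Lower bound:* Consider the arithmetic system
$$y_0y_0=y_0,\qquad y_0+y_0=y_1,\qquad y_ty_t=y_{t+1}\quad(1\le t\le\nu-2).$$
It has size $\nu$ and exactly one strict solution, in which $y_{\nu-1}=2^{2^{\nu-2}}$. Choose $\nu=\lfloor n^2e^{-3c\sqrt{\log n}}\rfloor$ for classes I and II, and $\nu=\lfloor n^{2/3}e^{-c\sqrt{\log n}}\rfloor$ for class III. Theorem 11 then gives a system with at most $n$ states whose critical spread is finite and satisfies $\rho^n\ge2^{2^{\nu-2}}$. Hence
$$\log_2\log_2\rho\ge\nu-2-\log_2n,$$
which proves (1).

*Upper bound:* By Lemmas 12 and 13, there is an uncontrollable strict realization in which all parameters and their reciprocals are at most $2^{2^{O(mn(n+r))}}$ in absolute value. Its spread is at most the square of this number. ∎

### 3.5. Computational Complexity

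The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations with integer coefficients. It contains NP. The class $\forall\mathbb R$ consists of the complements of these problems. By naming intermediate results, any polynomial system can be written with equations of the three forms
$$y_a+y_b=y_c,\qquad y_ay_b=y_c,\qquad y_a=1.\tag{4}$$
Here the unknowns may be zero. The next lemma removes this difference from Definition 6.

**Lemma 15.** *A list of $\nu$ equations (4) can be converted in polynomial time into an arithmetic system of size $O(\nu)$ that has a strict solution over $\mathbb F$ exactly when the list is solvable over $\mathbb F$.*

**Proof.** Substitute $y_a=\xi_a-\eta_a$, and add an unknown $\zeta$ with $\zeta\zeta=\zeta$. Replace the three forms by
$$\xi_a+\xi_b+\eta_c=\eta_a+\eta_b+\xi_c,$$
$$\xi_a\xi_b+\eta_a\eta_b+\eta_c=\xi_a\eta_b+\eta_a\xi_b+\xi_c,\qquad\eta_a+\zeta=\xi_a .$$
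Split the first two into single operations. Use new unknowns for the partial results, and one common unknown for the values of the two sides.

A strict solution has $\zeta=1$ and yields a solution of the original list. Conversely, each $y_a\in\mathbb F$ is a difference of two positive elements of $\mathbb F$, and with this choice all partial results are positive. ∎

ETH asserts that, for some $\delta>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\delta v})$. It implies that 3-SAT with $\mu$ clauses cannot be solved in time $2^{o(\mu)}$ (Impagliazzo et al., 2001).

**Theorem 16.** *The problem of deciding strong structural controllability has the following properties.*

1. *It is $\forall\mathbb R$-complete, and hence coNP-hard, even for structurally controllable systems of class III.*
2. *It can be solved in time $2^{O(mn(n+r))}$, which is $2^{O(n^2)}$ in classes I and II.*
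3. *There is a constant $C$ such that, under ETH, it cannot be solved in time $2^{O(n^2e^{-C\sqrt{\log n}})}$ on the structurally controllable systems of class I, or on those of class II.*

**Proof.** Lemma 13 gives membership in $\forall\mathbb R$, and Lemma 15 with Theorem 11 gives hardness. Statement (2) follows from Lemmas 12 and 13.

For (3), take a formula with $\mu$ clauses. Write $y^2=y$ and $y+\bar y=1$ for each variable. For each clause, require that the product of the complements of its literals be zero. This amounts to $O(\mu)$ equations (4), and so to an arithmetic system of size $\nu=O(\mu)$.

Theorem 11 gives a system with at most $n_0=\sqrt\nu\,e^{c\sqrt{\log\nu}}$ states that is strongly structurally controllable exactly when the formula is unsatisfiable. Take $C=3c$. The function $n^2e^{-C\sqrt{\log n}}$ is eventually increasing, and $n_0\ge\sqrt\nu$ gives
$$n_0^2e^{-C\sqrt{\log n_0}}\le\nu\,e^{(2-3/\sqrt2)c\sqrt{\log\nu}}=o(\nu).$$
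An algorithm with the stated running time would therefore solve 3-SAT in time $2^{o(\mu)}$. ∎

**Remark 2.** Testing every vertex subset, or every ordering of the vertices, in polynomial time each takes time $2^{O(n\log n)}$. By (3), no such criterion is exact under ETH. All the hard instances satisfy the colored union graph criterion of Liu et al. (2013), since they are structurally controllable.

### 3.6. Illustrative Examples

The failure of the eigenvector argument is already visible with three states. Let
$$A_1=\begin{bmatrix}0&0&0\\0&0&0\\\lambda_3&\lambda_4&0\end{bmatrix},\quad B_1=\begin{bmatrix}\lambda_1\\\lambda_2\\0\end{bmatrix},\quad A_2=\begin{bmatrix}0&0&0\\0&0&\lambda_5\\0&0&0\end{bmatrix},\quad B_2=0 .$$
Every vertex is accessible, and $[A_1,A_2,B_1,B_2]$ has rank 3 for *all* nonzero values. Since $A_1$ and $A_2$ are nilpotent, no common left eigenvector annihilates $B_1$. Nevertheless, if $\lambda_1\lambda_3+\lambda_2\lambda_4=0$, then $A_1B_1=A_2B_1=0$ and $\dim\mathcal R=1$. So requiring full rank for all nonzero values, in place of full generic rank, does not give a strong version of the criterion of Liu et al.

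Next, apply Theorem 11 to the equations
$$y_0y_0=y_0,\qquad y_0+y_0=y_1,\qquad y_{t+1}y_{t+1}=y_t\quad(1\le t\le\nu-2),$$
with $\nu\ge3$. The resulting system has uncontrollable strict realizations. The field generated by the weights of any one of them contains a root of $s^{2^{\nu-2}}-2$, which is irreducible over $\mathbb Q$ by Eisenstein's criterion. In classes I and II, this field therefore has degree at least $2^{n^{2-o(1)}}$. In particular, every strict realization with rational weights is controllable.

Finally, take $\mathbb F=\mathbb Q$ in Lemma 15 and Theorem 11, and clear denominators. This reduces Hilbert's tenth problem over $\mathbb Q$ to the question whether a system of class III is uncontrollable for some nonzero *integer* weights. Recent preprints show the former problem to be undecidable (OpenAI, 2026; Bhargava and Burungale, 2026). None of the theorems above depends on them.

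## 4. Conclusions and Future Work

Controllability for almost all parameter values has an efficient graph test both with and without switching. Controllability for all nonzero values behaves differently. One switched edge, with at most $n$ inputs, raises the largest finite critical spread from at most 2 to $\exp\exp(n^{2-o(1)})$. Under ETH, it also raises the decision time from linear to $2^{n^{2-o(1)}}$. The same holds for two subsystems with a single input, and in both cases the exponent 2 is optimal.

Two gaps remain. The factor $e^{-C\sqrt{\log n}}$ comes mainly from Lemma 1, and we do not know whether the critical spread can reach $\exp\exp(\Omega(n^2))$ with two subsystems. For one input together with one switched edge, the best exponent lies between $2/3$ and $2$, and its value is open.
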